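# The critical exponent $p=1+1/d$ for deblurring by $p$-norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Iterative methods in $L^p$ with $p<2$ are used because they appear to give sparser restorations, with less ringing, than methods in Hilbert spaces. We determine when this is true, in the sense of $L^1$ stability, for deconvolution on the $d$-dimensional torus and $1<p\le2$.

Let $R_Nf$ be the function of minimum $p$-norm with the same Fourier coefficients as $f$ for $|k|\le N$. We prove that $\|R_Nf\|_1\le C\|f\|_1$ holds on average over every octave of $N$, for all finite measures $f$, if and only if $p<1+1/d$. In this range $R_Nf\to f$ in $L^1$, in the same averaged sense, for every integrable $f$. If $d\ge2$, the bound without averaging fails for every $p\in(1,2]$.

The same exponent governs a class of iterations that includes the conjugate gradient like method of Estatico, Gratton, Lenti and Titley-Peloquin. Here the data are noisy and the blur multiplier decays like $e^{-\sigma|k|^\beta}$ with $\beta\ge1$. With a suitable modification of the discrepancy principle, these iterations converge in $L^1$ for every nonzero integrable object exactly when $p<1+1/d$.

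**Keywords** Iterative regularization · Banach spaces · Deconvolution · Ringing

**Mathematics Subject Classification (2020)** 65J20 · 47A52 · 42B08

## 1 Introduction

We consider the deconvolution problem

$$Af=b, \tag{1}$$

where $A$ is a blurring operator on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The object $f$ is only assumed to have finite total intensity. It is an integrable function or a finite measure, so it may contain point and line sources.

Schöpfer, Louis and Schuster [13] extended the Landweber method to Banach spaces, and Estatico, Gratton, Lenti and Titley-Peloquin [6] developed a conjugate gradient (CG) like method in $L^p$, $1<p<2$. The motivation for such spaces is the quality of the restorations. In the Gaussian deblurring tests of [6], lowering $p$ gives sparser images and fewer oscillations in the background. The convergence theorems of these papers do not explain this effect. They concern the $L^p$ norm, require a solution in $L^p$, and have the same form as for $p=2$.

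The $L^1$ norm is a natural measure of the effect, since it is the usual convex measure of sparsity and also records the total mass of the ringing. For the ideal low-pass filter with band $|k|\le N$, let $R_Nf$ be the minimum $p$-norm solution of (1). If $p=2$, it is the spherical partial sum of the Fourier series, whose norm on $L^1$ tends to infinity with $N$. Averaging over translations shows that no linear reconstruction consistent with the data does better. For general $p$, Hölder's inequality gives only $\|R_Nf\|_1\le CN^{d(1-1/p)}\|f\|_1$. This suggests that $p$ must tend to $1$ as the resolution increases.

We show that a fixed $p$ suffices, and we find the exact range. Let $1<p\le 2$.

1. If $p<1+1/d$, the average of $\|R_Nf\|_1$ over $L\le N\le2L$ is at most $C\|f\|_1$, for all measures $f$ and all $L\ge1$. In the same averaged sense, the integrable part of $f$ is recovered in $L^1$ away from the singular sources (Theorem 1).
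2. If $p\ge1+1/d$, the restoration of a single point source has $L^1$ norm tending to infinity (Theorem 2).
3. If $d\ge2$, the bound fails without the average, however close $p$ is to $1$ (Theorem 3).
4. For Gaussian and other exponentially smoothing blurs with noisy data, the dichotomy in items 1 and 2 holds for the iterates of the CG like method. The average is then taken over the discrepancy threshold, and it can be replaced by a computable stopping rule (Theorem 4).

For images the critical exponent is therefore $3/2$. We assume no positivity, separation of sources or source condition.

For $p=2$ our estimate, which is proved in $L^s$ for $dp/(d+1)<s\le p$, $s\ge1$, belongs to the theory of strong summability and square functions of Stein [14] and Sunouchi [15]. That theory is linear and does not reach $s=1$. Borwein and Lewis [1] prove $L^1$ convergence of entropy reconstructions for objects of finite entropy. Here the penalty $\|f\|_p$ may be infinite.

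Estimates for $p$-norm minimizers in other norms are known for variational integrals, with exponents near $p$ [10], and for extremal problems in spaces of analytic functions on the disc [8]. A single point source leads to the point evaluation problem in Paley–Wiener spaces [3, 16]. Methods that minimize the total variation norm [2, 4] control that norm by construction, but they lie outside the uniformly convex framework of [6, 13].

The main idea is to use the solution at one bandwidth as a test function for a slightly larger bandwidth. The spare frequencies leave room for a spatial cutoff. This bounds the ringing by local increments of the path $N\mapsto R_Nf$, and these increments almost telescope.

Section 2 collects the tools. Section 3 proves the stability theorem for exact data, and Section 4 shows that it is sharp. Section 5 treats the iteration with noisy data, and Section 6 concludes.

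## 2 Preliminaries

Throughout, $1<p\le2$ and $q=p/(p-1)$. Functions and measures are real unless stated otherwise. For a measure, $\|f\|_1$ is its total variation, and $\delta_0$ is the unit mass at the origin. In statements about $L^s$, finite measures are allowed when $s=1$. The constants in $\lesssim$ and $\asymp$ depend only on $d,p,s$.

### 2.1 Duality mapping and Bregman distance

Let $j_p(a)=|a|^{p-1}\operatorname{sign}a$, with inverse $j_q$. The pointwise and integrated Bregman distances are

$$D(a,b)=\tfrac1p|a|^p-\tfrac1p|b|^p-j_p(b)(a-b),\qquad \Delta(x,y)=\int_{\mathbb T^d} D(x,y).$$

We use the standard equivalences

$$D(a,b)\asymp(|a|+|b|)^{p-2}|a-b|^2\asymp(a-b)\big(j_p(a)-j_p(b)\big). \tag{2}$$

In particular $D(a,b)\asymp D(b,a)$. The first inequality below is the shifted Young inequality of [5].

**Lemma 1** *For real $a,b,c$ and $\varepsilon>0$,*

$$|a-b|\,|j_p(b)-j_p(c)|\le\varepsilon D(a,b)+C_\varepsilon D(b,c), \tag{3}$$

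$$|j_p(a)-j_p(b)|^q\lesssim D(a,b), \tag{4}$$

$$|a-b|\le\varepsilon|b|+C_\varepsilon D(a,b)^{1/p}. \tag{5}$$

*Proof* The function $m(u)=(|b|+u)^{p-2}u$ is increasing, and $m(\lambda u)\le\lambda^{p-1}m(u)$ for $0<\lambda\le1$. Separating the cases $v\le\lambda u$ and $v>\lambda u$ gives

$$u\,m(v)\le\lambda^{p-1}u\,m(u)+\lambda^{-1}v\,m(v).$$

With $u=|a-b|$ and $v=|b-c|$, this and (2) prove (3). Inequality (4) follows from (2) and $|j_p(a)-j_p(b)|\lesssim|a-b|^{p-1}$. Finally, if $|a-b|>\varepsilon|b|$, then $|a|+|b|\le(1+2/\varepsilon)|a-b|$, and (2) gives (5). ∎

### 2.2 Band-limited kernels

Fix a radial Schwartz function $\rho$ on $\mathbb R^d$ with spectrum in the unit ball and $0<\rho\le\rho(0)=1$. A multiple of $g^2*g^2$ will do, where $\hat g$ is a radial bump supported in the ball of radius $1/2$. Fix also a radial $v$ with $\hat v\in C_c^\infty$ and $\hat v=1$ on the ball of radius $3$.

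Put $\omega(t)=(1+|t|)^{-2d-1}$, and let $K$ be the multiple of $\omega*\rho$ with integral $1$. Then $K\asymp\omega$. For any of these kernels we write $K_h(t)=h^dK(ht)$.

Functions on $\mathbb T^d$ are regarded as periodic functions in convolutions. Thus $(K_h*F)(t)=\int_{\mathbb T^d}\chi F$, where $\chi$ is a nonnegative trigonometric polynomial with frequencies $|k|\le h$. Splitting the convolution integral at distance $|t|/2$ shows that

$$K_h*K_H\lesssim K_h\qquad(0<h\le H). \tag{6}$$

The same holds for any kernel $(1+|t|)^{-M}$ with $M>d$.

**Lemma 2** *Let $1\le s\le p$, $\theta=s/p$ and $\tilde\omega=\omega^\theta$. Then $\tilde\omega$ is integrable and, for $g\in L^s$ and $0<h\le L$,*

$$\big(K_h*|v_L*g|^p\big)^\theta\lesssim(L/h)^{d(1-\theta)}\,\tilde\omega_h*|g|^s .$$

*Proof* Integrability follows from $\theta\ge1/2$. By Jensen's inequality, $|v_L*g|^s\lesssim G:=\omega_L*|g|^s$. Both $G$ and $\omega_h(t-\cdot)$ are comparable to constants on cubes of side $1/L$. Tile $\mathbb R^d$ by such cubes, with centres $t_Q$. Since $u\mapsto u^\theta$ is subadditive, the left side at $t$ is at most a constant times

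$$\sum_Q\omega_h(t-t_Q)^\theta G(t_Q)L^{-d\theta}\asymp(L/h)^{d(1-\theta)}(\tilde\omega_h*G)(t).$$

Now use $\tilde\omega_h*\omega_L\lesssim\tilde\omega_h$. ∎

### 2.3 Minimum $p$-norm solutions

For real $N\ge0$, let $\mathcal T_N$ be the space of real trigonometric polynomials with frequencies $|k|\le N$. Note that $\mathcal T_h\cdot\mathcal T_{N-h}\subset\mathcal T_N$.

**Definition 1** For a finite measure $f$, $R_Nf$ is the function $x$ of least $L^p$ norm such that $\langle x-f,\psi\rangle=0$ for all $\psi\in\mathcal T_N$. We put $E_f(N)=\frac1p\|R_Nf\|_p^p$.

By the Lagrange multiplier rule, a function $x$ satisfying the constraints equals $R_Nf$ if and only if $j_p(x)\in\mathcal T_N$. Every $x\in L^p$ satisfying the constraints therefore has

$$\Delta(x,R_Nf)=\tfrac1p\|x\|_p^p-E_f(N). \tag{7}$$

In particular $\Delta(R_{N'}f,R_Nf)=E_f(N')-E_f(N)$ for $N'\ge N$. Comparison with $v_N*f$ gives

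$$E_f(N)\lesssim N^{d(p-1)}\|f\|_1^p\qquad(N\ge1). \tag{8}$$

We write $\operatorname{Av}_LF_N=\frac1L\int_L^{2L}F_N\,dN$.

## 3 Stability and convergence: the noise-free case

**Theorem 1** *Let $1<p\le2$, $1\le s\le p$ and $s>dp/(d+1)$.*

*(a) For all $f\in L^s$ and $L\ge1$,*

$$\Big\|\big(\operatorname{Av}_L|R_Nf|^p\big)^{1/p}\Big\|_s\le C(d,p,s)\,\|f\|_s .$$

*(b) Write $f=u+f_{\rm sing}$, with $u\in L^s$ a function and $f_{\rm sing}$ a singular measure (zero if $s>1$). For every compact $S\subset\mathbb T^d$ with $|f_{\rm sing}|(S)=0$,*

$$\lim_{L\to\infty}\Big\|\big(\operatorname{Av}_L|R_Nf-u|^p\big)^{1/p}\Big\|_{L^s(S)}=0 .$$

*In particular, if $p<1+1/d$, every finite measure satisfies*

$$\operatorname{Av}_L\|R_Nf\|_1\le C\|f\|_1,\qquad \operatorname{Av}_L\|R_Nf-u\|_{L^1(S)}\to0 .$$

*Proof* Write $x_N=R_Nf$, $\varphi_N=j_p(x_N)\in\mathcal T_N$ and $\theta=s/p$. The hypothesis on $s$ says that $\theta>d(1-\theta)$. The proof has four steps.

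**First step: two local inequalities.** Let $0<h\le N\le3L$ and $0\le\chi\in\mathcal T_h$. We claim that, whenever $\xi=j_p(y)\in\mathcal T_{N-h}$,

$$\int\chi D(x_N,y)\lesssim\int\chi D(x_N,x_{N-h})+\int\chi\,|v_L*(f-y)|^p . \tag{9}$$

We also claim that, for $N'\ge N$,

$$\frac12\int\chi D(x_{N'},x_N)\le\frac1p\int\chi\big(|x_{N'}|^p-|x_N|^p\big)+C\int\chi D(x_N,x_{N-h}). \tag{10}$$

To prove (9), put $g=v_L*(f-y)$. The function $\psi=\chi(\varphi_{N-h}-\xi)$ belongs to $\mathcal T_N$, so $\int(x_N-y)\psi=\int g\psi$. Hence

$$\int\chi(x_N-y)(\varphi_N-\xi)=\int\chi(x_N-y)(\varphi_N-\varphi_{N-h})+\int\chi g(\varphi_{N-h}-\varphi_N)+\int\chi g(\varphi_N-\xi).$$

The left side is at least $\int\chi D(x_N,y)$. Estimate the first term on the right by (3), and the other two by Young's inequality and (4). Absorbing small multiples of $\int\chi D(x_N,y)$ gives (9).

To prove (10), note that $\chi\varphi_{N-h}\in\mathcal T_N$ is orthogonal to $x_{N'}-x_N$. Thus

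$$\int\chi D(x_{N'},x_N)=\frac1p\int\chi\big(|x_{N'}|^p-|x_N|^p\big)-\int\chi(\varphi_N-\varphi_{N-h})(x_{N'}-x_N),$$

and (3) gives the claim.

**Second step: a recursion between scales.** Choose $\gamma>0$ such that

$$\kappa:=\theta-(1+\gamma)d(1-\theta)>0 .$$

For $0<\eta\le\eta_*$ put $\eta_k=\eta^{(1+\gamma)^k}$ and $h_k=\eta_kL$. Here $\eta_*=\eta_*(\gamma)$ is so small that $\eta_k\le2^{-k-4}$ for all $k\ge0$. Let $J_k$ be the interval $[L,2L]$ enlarged by $(1-2^{-k})L/2$ at each end. Define the following functions on $\mathbb T^d$:

$$B_k=\frac1L\int_{J_k}D(x_N,x_{N-h_k})\,dN,\qquad U_k=K_{h_k}*B_k .$$

We claim that

$$K_{h_{k+1}}*U_k\lesssim U_{k+1}+2^k\eta_k\,K_{h_{k+1}}*|v_L*f|^p, \tag{11}$$

uniformly in $k$, $\eta$ and $L$.

Fix $t$, let $\chi$ be the periodization of $K_{h_{k+1}}(t-\cdot)$, and put $e(N)=\frac1p\int\chi|x_N|^p$. Take a Lipschitz function $0\le\zeta\le1$ that equals $1$ on $J_k$, vanishes outside its $2^{-k-3}L$-neighbourhood, and has $|\zeta'|\le2^{k+3}/L$. If $\zeta(N)\ne0$, then $N$ and $N-h_k$ both lie in $J_{k+1}$.

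Apply (10) with $(N,N-h_k,h_{k+1})$ in place of $(N',N,h)$, multiply by $\zeta(N)/L$, and integrate in $N$. We obtain

$$\tfrac12(K_{h_{k+1}}*B_k)(t)\le\frac1L\int\big(\zeta(N)-\zeta(N+h_k)\big)e(N)\,dN+CU_{k+1}(t).$$

The first term on the right is at most $2^{k+3}\eta_kL^{-1}\int_{J_{k+1}}e(N)\,dN$. By (9) with $y=0$,

$$\frac1L\int_{J_{k+1}}e(N)\,dN\lesssim U_{k+1}(t)+\big(K_{h_{k+1}}*|v_L*f|^p\big)(t).$$

Since $2^k\eta_k\le1$, this bounds $K_{h_{k+1}}*B_k$ by the right side of (11). Now (6) gives (11).

**Third step: the increments are small.** Put $m_k=\int U_k^\theta$. By concavity, $m_k\le\int(K_{h_{k+1}}*U_k)^\theta$. Since $\eta_k^\theta\eta_{k+1}^{-d(1-\theta)}=\eta_k^\kappa$, inequality (11) and Lemma 2 give

$$m_k\le Cm_{k+1}+C2^k\eta_k^\kappa\|f\|_s^s. \tag{12}$$

On the other hand, by (7),

$$\int U_k=\frac1L\int_{J_k}\big(E_f(N)-E_f(N-h_k)\big)\,dN\le\eta_kE_f(3L).$$

Hence $m_k\lesssim(\eta_kE_f(3L))^\theta$. The numbers $\eta_k$ decay doubly exponentially, so $C^km_k\to0$ for fixed $L$. Iterating (12), we find

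$$\int U_0^\theta\le C\sum_{k\ge0}(2C)^k\eta_k^\kappa\,\|f\|_s^s\lesssim\eta^\kappa\|f\|_s^s, \tag{13}$$

uniformly in $L$ and $\eta\le\eta_*$.

**Fourth step: conclusion.** Put $h=\eta L$ and $Z^y=\operatorname{Av}_LD(x_N,y)$. If $j_p(y)\in\mathcal T_{L/2}$, then (9) and Lemma 2 give

$$(K_h*Z^y)^\theta\lesssim U_0^\theta+\eta^{-d}\,\tilde\omega_h*|f-y|^s . \tag{14}$$

Take $y=0$ and $\eta=\eta_*$. Since $\int(Z^0)^\theta\le\int(K_h*Z^0)^\theta$, part (a) follows from (13) and (14).

For (b), fix $y=j_q(\xi)$ with $\xi$ a trigonometric polynomial. Let $S_h$ be the $1/h$-neighbourhood of $S$. Then $K_h*1_{S_h}\gtrsim1$ on $S$, and therefore

$$\int_S(Z^y)^\theta\lesssim\int_{S_h}K_h*(Z^y)^\theta\le\int_{S_h}(K_h*Z^y)^\theta .$$

As $L\to\infty$, the functions $\tilde\omega_h*1_{S_h}$ stay bounded and tend to zero outside $S$. By (13), (14), dominated convergence and $|f_{\rm sing}|(S)=0$,

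$$\limsup_{L\to\infty}\int_S(Z^y)^\theta\lesssim\eta^\kappa\|f\|_s^s+\eta^{-d}\|u-y\|_s^s .$$

By (5),

$$\big(\operatorname{Av}_L|x_N-u|^p\big)^{1/p}\le|u-y|+\varepsilon|y|+C_\varepsilon(Z^y)^{1/p}.$$

The admissible functions $y$ are uniformly dense in $C(\mathbb T^d)$, so they approximate $u$ in $L^s$. Choosing first $\varepsilon$, then $\eta$, then $y$, proves (b). The last assertion is the case $s=1$, combined with Jensen's inequality. ∎

## 4 Sharpness

### 4.1 Point sources and the critical exponent

Let $PW^q$ be the space of functions in $L^q(\mathbb R^d)$ with spectrum in the closed unit ball. Let $\Phi$ be its element of least norm with $\Phi(0)=1$. It is unique, hence radial, and it is bounded. Put

$$X=j_q(\Phi),\qquad W=|\Phi|^q=X\Phi,\qquad I=\int W.$$

The optimality condition is

$$\int X\psi=I\,\psi(0)\qquad(\psi\in PW^q). \tag{15}$$

**Lemma 3** *If $1\le s\le dp/(d+1)$, then $X\notin L^s(\mathbb R^d)$.*

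*Proof* **First step: an upper bound for the tail.** For $0<h<1$, the function $\rho(ht)\Phi((1-h)t)$ competes with $\Phi$. After a change of variables, minimality gives

$$\int\Big(1-\rho\big(\tfrac{ht}{1-h}\big)^q\Big)W(t)\,dt\le dhI .$$

Hence, for $R\ge1$,

$$\int_{|t|>R}W\lesssim\frac1R,\qquad\int\min(1,|t/R|^2)\,W\lesssim\frac1R . \tag{16}$$

The second bound follows from the first by summing over dyadic annuli. For $d=1$, the first bound is [16, Lemma 2.1].

**Second step: $X\in L^s$ would improve this bound.** Suppose that $X\in L^s$. For $R\ge2$ put $a(t)=|t/R|^{2d}\rho(t/R)$. This function vanishes at $0$ and has spectrum in the ball of radius $1/R$. By (15), $\widehat{aX}(\xi)=0$ for $|\xi|<1-1/R$. Also $\widehat{a\Phi}(\xi)=0$ for $|\xi|>1+1/R$. In Plancherel's formula for $\int(aX)(a\Phi)$, only a shell of volume $O(1/R)$ therefore contributes.

On this shell, a radial function $g$ satisfies $|\hat g(\xi)|\lesssim\int|g(t)|\,|t|^{-(d-1)/2}dt$, by the decay of the Fourier transform of the sphere. With $a_1(t)=|t|^{(3d+1)/2}\rho(t)$, we get

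$$\int a^2W\lesssim R^{-d}\int a_1(t/R)|X|\,dt\int a_1(t/R)|\Phi|\,dt .$$

Note that $a_1$ is integrable and $a_1\lesssim\min(1,|t|^2)$. By Hölder's inequality and dominated convergence, the first integral on the right is $o(R^{d-d/s})$. By Hölder's inequality and (16), the second is $O(R^{d/p-1/q})$. Since $d/s\ge(d+1)/p$, it follows that $\int_{R<|t|<2R}W=o(1/R)$. Summing over dyadic annuli gives

$$\int\min(1,h^2|t|^2)\,W=o(h)\qquad(h\to0). \tag{17}$$

**Third step: contradiction.** By (15), $\int X(t)\Phi((1-h)t)\,dt=I$. By Hölder's inequality, $\int X(t)\Phi((1+h)t)\,dt\le(1+h)^{-d/q}I$. So for small $h$,

$$\int X(t)\big[2\Phi(t)-\Phi((1+h)t)-\Phi((1-h)t)\big]dt\gtrsim h . \tag{18}$$

By Young's inequality and (17), the region $|t|>1/h$ contributes at most $C\int_{|t|>1/(2h)}W=o(h)$.

For $|t|\le1/h$, Taylor's formula and $\Phi=v*\Phi$ bound the bracket by $Ch^2|t|^2(\Omega*W)^{1/q}$, where $\Omega=(1+|t|)^{-d-3}$. This region therefore contributes at most

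$$C\int\min(1,h^2|t|^2)(W+\Omega*W)=o(h)+O(h^2).$$

This contradicts (18). ∎

We transfer this to the torus in a form that allows approximate solutions.

**Lemma 4** *Let $f=c\delta_0+u$ with $c\ne0$ and $u\in L^p$. Then $N^{-d(p-1)}E_f(N)$ has a finite positive limit. Moreover, let $1\le s\le dp/(d+1)$, and suppose that $\Delta(R_Nf,w_N)=o(N^{d(p-1)})$ along a sequence $N\to\infty$. Then $N^{-d(1-1/s)}\|w_N\|_s\to\infty$ along this sequence.*

*Proof* Let $P_N\in\mathcal T_N$ have least $q$-norm subject to $P_N(0)=1$. Then $R_N\delta_0=j_q(P_N)/\|P_N\|_q^q$. Compare $P_N$ with the normalized periodization of $\rho(hNt)\Phi((1-h)Nt)$, and let first $N\to\infty$ and then $h\to0$. This gives $\limsup N^d\|P_N\|_q^q\le I$.

Since $P_N=v_N*P_N$, the functions $P_N(t/N)$ and their gradients are uniformly bounded. By Fatou's lemma, each locally uniform limit point belongs to $PW^q$, equals $1$ at the origin, and has norm at most $I^{1/q}$. It is therefore $\Phi$, and $N^d\|P_N\|_q^q\to I$. Thus

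$$N^{-d}(R_N\delta_0)(t/N)\to X(t)/I\ \text{ locally uniformly},\qquad\|R_N\delta_0\|_p\sim I^{-1/q}N^{d/q}.$$

The map $f\mapsto\|R_Nf\|_p$ is a seminorm, so $\|R_Nf\|_p=|c|\,\|R_N\delta_0\|_p+O(1)$. This proves the first assertion.

The function $R_Nf-u$ satisfies the constraints for $c\delta_0$. By (7), $\Delta(R_Nf-u,cR_N\delta_0)=o(N^{d(p-1)})$. Two applications of (5) give $\|w_N-cR_N\delta_0\|_p=o(N^{d/q})$. Hence $N^{-d}w_N(t/N)\to cX/I$ in $L^p_{\rm loc}(\mathbb R^d)$, and Lemma 3 completes the proof. ∎

The periodization of $v_L$, again denoted by $v_L$, agrees with $\delta_0$ on $\mathcal T_{3L}$. Its $L^s$ norm is $O(L^{d(1-1/s)})$. Lemma 4 with $w_N=R_N\delta_0$ therefore gives the following.

**Theorem 2** *Let $1<p\le2$ and $1\le s\le dp/(d+1)$. Then*

$$\inf_{L\le N\le2L}\frac{\|R_Nv_L\|_s}{\|v_L\|_s}\to\infty\qquad(L\to\infty).$$

*In particular, $\|R_N\delta_0\|_1\to\infty$ when $1+1/d\le p\le2$.*

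### 4.2 The average cannot be removed

The next proof adapts Fefferman's use of Besicovitch sets for the ball multiplier [7] to our nonlinear operator. The family of strips is a standard one; see [11].

**Theorem 3** *Let $d\ge2$ and $1<p\le2$. There is no constant $C_0$ such that $\|R_Nf\|_1\le C_0\|f\|_1$ for all $N$ and all integrable $f$.*

*Proof* Theorem 2 covers $p=2$. Let $p<2$ and suppose that $C_0$ exists.

**First step: passage to $\mathbb R^d$.** Let $\varphi$ be a Schwartz function with spectrum in the ball of radius $\Lambda$, and let $g\in L^1(\mathbb R^d)$ have $\hat g=0$ on that ball. Let $\varphi_n$ and $g_n$ be the periodizations of $\varphi(nt)$ and $g(nt)$. Then $R_{n\Lambda}(j_q(\varphi_n)-g_n)=j_q(\varphi_n)$. Rescaling and letting $n\to\infty$ gives

$$\|j_q(\varphi)\|_1\le C_0\|j_q(\varphi)-g\|_1 . \tag{19}$$

**Second step: passage to half-spaces.** Take finitely many unit vectors $e_a$, and for each $a$:

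- a complex $\Phi_a\in L^{q-1}(\mathbb R^d)$ with spectrum in $\{\xi\cdot e_a\ge0\}$;
- a complex $H_a\in L^1(\mathbb R^d)$ with spectrum in $\{\xi\cdot e_a\le0\}$;
- a real $G_a\in L^1(\mathbb R^d\times\mathbb T)$ with no harmonics of order $0,\pm1$ in its last variable.

For independent uniform phases $\vartheta_a$, put

$$\varphi=\sum_a\operatorname{Re}(e^{i\vartheta_a}\Phi_a),\qquad g=\sum_a\big[\operatorname{Re}(e^{i\vartheta_a}H_a)+G_a(\cdot,\vartheta_a)\big].$$

We claim that

$$\mathbb E\|j_q(\varphi)\|_1\le C_0\,\mathbb E\|j_q(\varphi)-g\|_1 . \tag{20}$$

Both sides are continuous in $\Phi_a$ and $G_a$. After mollifying, modulating slightly and multiplying by a dilate of $\rho$, we may assume that $\Phi_a$ is a Schwartz function with compact spectrum in the open half-space. We may also assume that $G_a$ is a trigonometric polynomial in $\vartheta_a$ whose coefficients have compact spectrum.

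Replace $\vartheta_a$ by $\vartheta_a-\Lambda e_a\cdot t$. For large $\Lambda$ the hypotheses of (19) then hold. At each fixed $t$, the replacement does not change the distribution of the phases. Taking expectations proves (20).

**Third step: the strips.** For $0<\varepsilon<1$ and $a\in\{0,1\}^n$, let

$$S_a=\Big\{t:\ 0<t_2-\sum_{i=1}^na_i2^{-i}(t_1-i/n)<\varepsilon2^{-n},\ \ 0<t_l<1\ \ (l\ge3)\Big\}.$$

Let $e_a$ be the direction of $S_a$, oriented by increasing $t_1$, and put $m=\sum_a1_{S_a}$. The integral of $m$ over each section $t_1=\text{const}$ is $\varepsilon$.

For $t_1>1$, the sums belonging to distinct $a$ differ by at least $2^{-n}(t_1-1)$, as one sees from the first differing digit. So the strips are disjoint for $t_1>1+\varepsilon$.

For $(i-1)/n\le t_1\le i/n$, group the strips by their first $i-1$ digits. The section of their union has measure at most

$$2^{i-1}\Big(\sum_{l\ge i}2^{-l}\frac{l-i+1}n+\varepsilon2^{-n}\Big)\le\frac2n+2^{i-1-n}.$$

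By Hölder's inequality, the integral of $m^{1/p}$ over the section tends to $0$ as $n\to\infty$, for each $t_1\in(0,1)$. For every $t_1$ it is at most $\varepsilon$.

**Fourth step: the functions.** Let $F$ be holomorphic in the lower half-plane, continuous up to the boundary, $O(|z|^{-2})$ at infinity, and positive on $(1,\infty)$. An example is $F(z)=\int\nu(r)(z-r)^{-2}dr$ with $0\le\nu\in C_c^\infty(0,1)$, $\nu\ne0$. Since $p<2$, $|F|^{1/p}$ is integrable on $\mathbb R$.

Parametrize each line of $S_a$ parallel to $e_a$ by $t_1$. On that line, let $\Phi_a$ be the outer function of the upper half-plane with modulus $|F|^{1/q}m^{1/q-1/2}$. Write $j_q(\cos\vartheta)=c_q\cos\vartheta+G(\vartheta)$, where $G$ has only harmonics of order at least $3$, and put $H_a=c_qF/\overline{\Phi_a}$. Both $\Phi_a$ and $H_a$ are zero outside $S_a$.

On $S_a$ we have $1\le m\le2^n$. By Smirnov's theorem [9, Ch. II], on each line $\Phi_a$ belongs to the Hardy space $H^{q-1}$ of the upper half-plane, and $H_a$ belongs to $H^1$ of the lower one. Hence their spectra are as required.

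On $S_a\cap\{t_1>1+\varepsilon\}$ we have $m=1$ and $F>0$, so $H_a=c_q|\Phi_a|^{q-2}\Phi_a$. Set $G_a=|\Phi_a|^{q-1}G(\vartheta_a+\arg\Phi_a)$ on this set, and $G_a=0$ elsewhere. Then $j_q(\varphi)=g$ for $t_1>1+\varepsilon$. For the other $t_1$, Khintchine's inequality gives

$$\mathbb E|j_q(\varphi)-g|\lesssim\Big(\sum_a|\Phi_a|^2\Big)^{(q-1)/2}+\Big(\sum_a|H_a|^2\Big)^{1/2}\lesssim(|F|\,m)^{1/p}.$$

Thus (20) becomes

$$\varepsilon\int_{1+\varepsilon}^\infty|F|^{1/p}\lesssim C_0\int_{t_1<1+\varepsilon}|F(t_1)|^{1/p}m(t)^{1/p}\,dt .$$

Let $n\to\infty$, divide by $\varepsilon$, and let $\varepsilon\to0$. We obtain $\int_1^\infty|F|^{1/p}\lesssim C_0\int_{-\infty}^0|F|^{1/p}$, with a constant independent of $F$. Applied to $F(1+\lambda(z-1))$, this gives

$$\int_1^\infty|F|^{1/p}\lesssim C_0\int_{-\infty}^{1-\lambda}|F|^{1/p},$$

which is false for large $\lambda$. ∎

## 5 CG and its regularization properties in $L^1$: the noisy case

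Let $A$ be a convolution operator whose real, even multiplier $a(k)$ satisfies

$$C^{-1}(1+|k|)^{-M}\le|a(k)|\,e^{\sigma|k|^\beta}\le C(1+|k|)^M \tag{21}$$

for some $\sigma>0$, $\beta\ge1$ and $M\ge0$. The isotropic Gaussian blur is the case $\beta=2$. Fix a nonzero finite measure $f$, and let the data satisfy $\|b^\delta-Af\|_2\le\delta$. We regard $A$ as an operator from $L^p$ to $L^2$.

### 5.1 The iterations

**Definition 2** Consider iterates $w_n=j_q(A^*\lambda_n)$, $n\ge1$, with $\lambda_n\in L^2$ and residuals $r_n=\|Aw_n-b^\delta\|_2$. The iteration is *monotone* if the following hold, with constants $\tau>1$ and $c>0$ independent of $\delta$ and $b^\delta$.

(M1) $\|\lambda_1\|_2$ stays bounded as $\delta\to0$.

(M2) If $r_n>\tau\delta$, then every $z\in L^p$ with $\tau\|Az-b^\delta\|_2\le r_n$ satisfies

$$\Delta(z,w_{n+1})+c\,r_n\|\lambda_{n+1}-\lambda_n\|_2\le\Delta(z,w_n).$$

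(M3) $r_n\le2\tau\delta$ for some $n$.

With data space $L^2$, Algorithm 2 of [6] starts from $\lambda_0=0$, $\pi_0=b^\delta$ and takes the form

$$\lambda_{n+1}=\lambda_n+\alpha_n\pi_n,\qquad\pi_n=b^\delta-Aw_n+\gamma_0\frac{r_n^2}{r_{n-1}^2}\pi_{n-1}.$$

The step $\alpha_n$ minimizes the next residual over an explicit interval $[0,T_n]$. We write $\gamma_0$ and $d_0$ for the parameters called $\gamma$ and $d$ in [6]. We keep the notation $T_n$, $V_n$ and $Q_n\ge1$ of that algorithm.

**Proposition 1** *Let $1<p<2$, assume (21), and let $d_0$ be strictly below the upper bound prescribed in [6]. Then Algorithm 2 of [6], with data space $L^2$, is monotone for small $\delta$.*

*Proof* The bound on $\alpha_0$ gives $\|\lambda_1\|_2\le C\|b^\delta\|_2^{p-1}$, which is (M1). The residuals do not increase. Moreover $r_1<r_0$, because $\langle Aj_q(A^*b^\delta),b^\delta\rangle>0$. In particular $w_n\ne0$ for $n\ge1$.

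The computations (17) and (40) of [6] give

$$\|\pi_n\|_2\le Q_nr_n,\qquad\langle A^*\pi_n,w_n-z\rangle\le-V_nr_n^2 .$$

They use only the property $\tau\|Az-b^\delta\|_2\le r_n$ of the comparison point $z$. Inequalities (13) and (19) of [6], together with $\alpha_n\le T_n$, give

$$\Delta(z,w_{n+1})\le\Delta(z,w_n)+\alpha_n\langle A^*\pi_n,w_n-z\rangle+\alpha_nr_n^2\big(V_n-d_0\|A\|Q_n\big).$$

So the distance decreases by at least $d_0\|A\|\alpha_nQ_nr_n^2$. This proves (M2) with $c=d_0\|A\|$.

Suppose that (M3) fails. The range of $A$ is dense, so some fixed $z$ is admissible for all $n$, and hence $\sum\alpha_n<\infty$. It follows that $\lambda_n\to\lambda$, that $w_n\to w\ne0$, and that $\pi_n\to\pi=(b^\delta-Aw)/(1-\gamma_0)\ne0$. The strict inequality for $d_0$ gives $\inf_n(V_n-d_0\|A\|Q_n)>0$, so $\liminf T_n>0$.

The derivative of $\alpha\mapsto\|Aj_q(A^*\lambda+\alpha A^*\pi)-b^\delta\|_2^2$ at $0$ is

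$$-2(1-\gamma_0)(q-1)\int|A^*\lambda|^{q-2}(A^*\pi)^2 .$$

It is negative, because both functions are nonzero and real analytic by (21). A small fixed step would therefore give $r_{n+1}<\lim_k r_k$ for large $n$, which is impossible. ∎

### 5.2 The stopping rule and the regularization theorem

Define $L=L(\delta)$ by $e^{-\sigma(2L)^\beta}=2\tau\delta$. For $N\in[L,2L]$, let $w^\delta(N)$ be the first iterate $w_n$, $n\ge1$, with

$$r_n\le e^{-\sigma N^\beta}.$$

Thus $w^\delta(2L)$ is given by the discrepancy principle with factor $2\tau$, and the other $w^\delta(N)$ are computed on the way. Among these finitely many iterates, choose

$$w^\delta_*\in\operatorname*{arg\,min}_{w\in\{w^\delta(N')\,:\,L\le N'\le2L\}}\ \operatorname{Av}_L\|w-w^\delta(N)\|_1 . \tag{22}$$

This selection of a central candidate is in the spirit of the median device of [12]. It needs no further application of $A$.

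**Theorem 4** *Let $1<p\le2$, let $A$ satisfy (21), and let the iteration be monotone.*

*(a) Let $p<1+1/d$, and let $f=u+f_{\rm sing}$ be a nonzero finite measure. For every compact $S$ with $|f_{\rm sing}|(S)=0$,*

$$\limsup_{\delta\to0}\operatorname{Av}_L\|w^\delta(N)\|_1\le C(d,p)\|f\|_1,\qquad\lim_{\delta\to0}\operatorname{Av}_L\|w^\delta(N)-u\|_{L^1(S)}=0 .$$

*Moreover, $\limsup_{\delta\to0}\|w_*^\delta\|_1\le3C(d,p)\|f\|_1$, and $w_*^\delta\to f$ in the weak-star topology of measures. If $f$ is integrable, then $\|w_*^\delta-f\|_1\to0$.*

*(b) Let $p\ge1+1/d$. For $f=\delta_0$ we have*

$$\min_{L\le N\le2L}\|w^\delta(N)\|_1\to\infty\qquad(\delta\to0).$$

*There is also an integrable $f$ for which this holds along a sequence $\delta\to0$.*

*Proof* Fix $0<\gamma<1$ and put $h=L^\gamma$ and $\Gamma_N=E_f(N+h)-E_f(N-h)$. In the first step, constants may also depend on $f$, $A$ and the iteration.

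**First step: comparison with a minimum $p$-norm solution.** We claim that, as $\delta\to0$ and uniformly for $N\in[L,2L]$,

$$\Delta\big(R_{N+h}f,\,w^\delta(N)\big)\le\Gamma_N+o(1). \tag{23}$$

Put $\varepsilon=e^{-\sigma N^\beta}\ge2\tau\delta$, $z=R_{N+h}f$ and $y=R_{N-h}f$. Write $j_p(y)=A^*\nu$ with $\nu\in\mathcal T_{N-h}$. Since $\beta\ge1$ and $N\ge1$, we have $\big||k|^\beta-N^\beta\big|\ge\big||k|-N\big|$. So (8) and (21) give

$$\|A(z-f)\|_2\le\varepsilon L^Ce^{-\sigma h},\qquad\|\nu\|_2\le\varepsilon^{-1}L^Ce^{-\sigma h}. \tag{24}$$

For small $\delta$ it follows that $\tau\|Az-b^\delta\|_2\le\varepsilon$. Hence (M2) applies to $z$ until $w^\delta(N)$ is reached.

Put $\Delta_n=\Delta(z,w_n)$. By (M1) and (8), $\Delta_1\le L^C$. The three-point identity reads

$$\Delta_n=\Delta(z,y)-\Delta(w_n,y)+\langle\lambda_n-\nu,A(w_n-z)\rangle .$$

By (7), $\Delta(z,y)=\Gamma_N$. Therefore

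$$\Delta_n\le\Gamma_N+(\|\lambda_n\|_2+\|\nu\|_2)(r_n+\varepsilon). \tag{25}$$

Let $\ell=\lfloor h^{1/3}\rfloor$ and $\varepsilon_i=\varepsilon e^{\ell(\ell-i)}$ for $0\le i\le\ell$. Let $n_i$ be the first $n\ge1$ with $r_n\le\varepsilon_i$. Summing (M2) gives

$$c\,\varepsilon_i\|\lambda_{n_i}-\lambda_{n_{i-1}}\|_2\le\Delta_{n_{i-1}}-\Delta_{n_i},\qquad c\,\varepsilon_i\|\lambda_{n_{i-1}}-\lambda_1\|_2\le e^{-\ell}\Delta_1 .$$

Also $\varepsilon_0(\|\lambda_1\|_2+\|\nu\|_2)\to0$, by (M1), (24) and $\ell^2\le h^{2/3}$. With $e_i=\Delta_{n_i}-\Gamma_N$, inequality (25) becomes

$$e_i\le\frac2c(e_{i-1}-e_i)+\mu ,$$

where $\mu\ge0$ tends to zero uniformly in $i$ and $N$. Equivalently, $e_i-\mu\le\frac2{2+c}(e_{i-1}-\mu)$. Thus

$$e_\ell\le\mu+\Big(\frac2{2+c}\Big)^\ell L^C,$$

which tends to zero. This proves (23).

**Second step: proof of (a).** Choose $\gamma<1-d(p-1)$. By the monotonicity of $E_f$ and (8),

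$$\operatorname{Av}_L\Gamma_N\le\frac{2h}LE_f(3L)\lesssim L^{\gamma-1+d(p-1)}\|f\|_1^p\to0 .$$

We also have $\Delta(R_{N+h}f,R_Nf)\le\Gamma_N$. For $0<\eta<1$, two applications of (5), together with (23), give

$$\|w^\delta(N)-R_Nf\|_1\le3\eta\|R_Nf\|_1+C_\eta\big(\Gamma_N+o(1)\big)^{1/p}.$$

Average over $N$, use Theorem 1, and let first $\delta\to0$ and then $\eta\to0$. We obtain

$$\operatorname{Av}_L\|w^\delta(N)-R_Nf\|_1\to0 .$$

The two averaged assertions now follow from Theorem 1.

For any integrable $y$, the minimum in (22) is at most the average distance between two candidates, hence at most $2\operatorname{Av}_L\|w^\delta(N)-y\|_1$. Consequently

$$\|w_*^\delta-y\|_1\le3\operatorname{Av}_L\|w^\delta(N)-y\|_1 .$$

Taking $y=0$ gives the norm bound. Taking $y=f$ gives $L^1$ convergence when $f$ is integrable. For a general measure, $Aw_*^\delta\to Af$ in $L^2$ and $a(k)\ne0$, so each Fourier coefficient converges. Together with the norm bound, this proves weak-star convergence.

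**Third step: proof of (b).** Take $\gamma=1/2$. For $f=c\delta_0+u$ with $c\ne0$ and $u\in L^p$, the first assertion of Lemma 4 gives $\Gamma_N=o(L^{d(p-1)})$, uniformly for $N\in[L,2L]$. Its second assertion, with $s=1$, then shows the following. For each $j$ and all sufficiently large $L$,

$$N\in[L,2L],\quad\Delta(R_{N+h}f,w)\le\Gamma_N+1\quad\Longrightarrow\quad\|w\|_1\ge j . \tag{26}$$

Together with (23), this proves the assertion for $\delta_0$.

Finally, choose $L_j\uparrow\infty$ inductively so that (26) holds with $L=L_j$ for the measure

$$f_j=2^{1-j}\delta_0+\sum_{1\le i<j}2^{-i}v_{L_i}.$$

The function $f=\sum_{i\ge1}2^{-i}v_{L_i}$ is integrable and agrees with $f_j$ on $\mathcal T_{3L_j}$. Statement (26) depends only on these data, so it holds for $f$ at every $L_j$. Applying (23) to $f$, with $L(\delta_j)=L_j$, completes the proof. ∎

## 6 Conclusions

For periodic deconvolution with $1<p\le2$, minimizing the $p$-norm controls the $L^1$ norm of the restoration, on average over the bandwidth, exactly when $p<1+1/d$. In that range the ringing caused by singular sources disappears from the background in the same averaged sense. For the blurs (21), the CG like method with the stopping rule (22) is then a regularization method in $L^1$, even for objects outside $L^p$. In the plane, this separates the value $p=1.2$ tested in [6] from the values $1.5$, $1.8$ and $2$.

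The results are asymptotic and give no rate of convergence. We have not shown that the unmodified discrepancy principle gives $L^1$ convergence along every sequence of noise levels. For the ideal filter in dimension $d\ge2$, Theorem 3 shows that exceptional bandwidths do occur.
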